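\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Hen}{\mathbb H}
\newcommand{\Mtn}{M_{\mathrm{total}}}
\newcommand{\Mwn}{M_{\mathrm{worst}}}
\newcommand{\Mt}{M_{\mathrm{total}}^*}
\newcommand{\Mw}{M_{\mathrm{worst}}^*}

\begin{document}
\title{Total versus Worst-Case Computation Load under Heterogeneous Communication Constraints: The Exact Approximation Region in the Many-File Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study MapReduce systems with $K$ nodes, independent intermediate values and a symmetric Reduce assignment, in which every node has its own communication budget. Shakya, Li and Chen showed for $K=3$ that the total and the worst-case computation loads cannot always be minimized by one scheme. We determine how large this conflict can be. For every $K\ge3$ we characterize all pairs $(\alpha,\beta)$ such that, whatever the budgets, some scheme is within a factor $\alpha$ of the minimum total load and a factor $\beta$ of the minimum worst-case load, in the limit where the number of files and the budgets grow in proportion. These pairs form an explicit polyhedral region. In this limit, insisting on the minimum worst-case load costs at most a factor $K/2$ in total load, insisting on the minimum total load costs at most a factor $(K+3)/4$ in worst-case load, and both factors are attained. The best common factor is $\sqrt{4K/27}+O(1)$. The converse holds for explicit finite systems and arbitrary shuffling codes.
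\end{abstract}

\section{Introduction}

A MapReduce job \cite{DG} maps input files at several nodes, shuffles the resulting intermediate values, and reduces them to outputs. When files are mapped more than once, a coded transmission can serve several nodes. Li, Maddah-Ali, Yu and Avestimehr \cite{LMYA} found the optimal tradeoff between total computation and total communication. Related work treats the peak computation load with a shared link \cite{YLMA}, unequal storage \cite{KWA,XT,WCJ}, and separate link capacities for a fixed file assignment \cite{SG}.

Shakya, Li and Chen \cite{SLC} gave each node its own communication budget and left the file assignment free. They considered the minimum \emph{total} computation load $\Mt$, a measure of resource use, and the minimum \emph{worst-case} computation load $\Mw$, a measure of latency. One scheme attains both when $K=2$, and also when the budgets are all very small or all very large. For $K=3$ they found a condition under which no scheme does. In their example, with seven files and budgets $(2,2,14)$, one minimum can be kept at the cost of a factor $9/7$ or $5/4$ in the other. This leaves open how severe the conflict can be, and in particular whether some scheme is always nearly optimal for both loads.

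In scheduling, the analogous question has a positive answer. For a large class of problems one schedule is within a factor $2$ of both the optimal makespan and the optimal total weighted completion time \cite{SW}; see also \cite{ARSY}. We borrow this bicriteria formulation, which is also related to the price of fairness \cite{BFT}. In the model of \cite{SLC}, a scheme that is optimal for one load is trivially within a factor $K$ for the other. We know of no earlier lower bound that grows with $K$, and of no nontrivial guarantee valid for all budgets.

Our contribution is the exact set of pairs of factors that can be guaranteed, for every $K\ge3$, when the number of files and the budgets are scaled up together. Table~\ref{tb:main} lists three points on its boundary. In contrast with scheduling, no constant factor is possible.

\begin{table}[h]
\centering
\caption{Best factors guaranteed for all budgets, in the many-file limit.}\label{tb:main}
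\begin{tabular}{lcccc}
\toprule
 & $K=3$ & $K=4$ & $K=5$ & general $K\ge3$\\
\midrule
Total load, when the worst-case load is optimal & $3/2$ & $2$ & $5/2$ & $K/2$\\
Worst-case load, when the total load is optimal & $3/2$ & $7/4$ & $2$ & $(K+3)/4$\\
Both loads & $5/4$ & $4/3$ & $27/19$ & $\sqrt{4K/27}+O(1)$\\
\bottomrule
\end{tabular}
\end{table}

The converse comes from systems with one strong node and $K-1$ equal weak nodes. Most of the work lies in showing that no other budgets are worse. No formula for $\Mw$ is available for general budgets, and we do not derive one. Instead we take an arbitrary scheme, deduce from its existence that the budgets cannot be too concentrated, and combine it with explicit schemes.

Section~\ref{sec:model} gives the model, Section~\ref{sec:main} the results and Section~\ref{sec:ex} two examples. Achievability is proved in Sections~\ref{sec:blocks}--\ref{sec:lemmas} and the converse in Section~\ref{sec:conv}. Section~\ref{sec:points} evaluates the region and Section~\ref{sec:concl} concludes. Throughout, $[a:b]=\{a,\dots,b\}$, $\Hen$ denotes entropy, and
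\[
n\triangleq K-1\ge2 .
\]

\section{System model}\label{sec:model}

We use the model of \cite{SLC}. There are $N\ge K$ files and $Q$ output functions. Node $k$ reduces the functions in $\Wc_k$, where $\Wc_1,\dots,\Wc_K$ partition $[1:Q]$ into sets of equal size. File $i$ yields one intermediate value $a_{q,i}$ for each function $q$. These values are independent and uniform on $\mathbb F_2^B$. The numbers $Q$ and $B$ are arbitrary and fixed, and entropy is measured in units of $QB/K$ bits. A colon in a subscript stands for all indices.

\textbf{\emph{Map phase:}} Node $k$ maps a set $\Mc_k$ of files and learns $a_{:,\Mc_k}$. Its load is $M_k=|\Mc_k|$.

\textbf{\emph{Shuffle phase:}} Node $k$ broadcasts a function $x_k$ of $a_{\Wc_k^c,\Mc_k}$, subject to $\Hen(x_k)\le L_k$. The nonnegative integer $L_k$ is its \emph{budget}. We write $L_:=(L_1,\dots,L_K)$.

\textbf{\emph{Reduce phase:}} Node $k$ must recover $a_{\Wc_k,:}$ from $a_{:,\Mc_k}$ and $x_1,\dots,x_K$.

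A scheme has $\Mtn=\sum_kM_k$ and $\Mwn=\max_kM_k$. Their separate minima over all schemes for the system $(N,L_:)$ are $\Mt(N,L_:)$ and $\Mw(N,L_:)$. For nonempty $\Ac\subseteq[1:K]$, let $S_\Ac$ count the files mapped by exactly the nodes in $\Ac$. Every file must be mapped somewhere, so $\sum_\Ac S_\Ac=N$.

\begin{definition}\label{def:g}
A pair $(\alpha,\beta)$ is \emph{guaranteed} for $K$ nodes if the following holds for every system $(N,L_:)$ and every $\delta>0$. For all sufficiently large integers $\kappa$, the system $(\kappa N,\kappa L_:)$ has a scheme with
\[
\Mtn\le(\alpha+\delta)\Mt(\kappa N,\kappa L_:),\qquad
\Mwn\le(\beta+\delta)\Mw(\kappa N,\kappa L_:).
\]
\end{definition}

\section{Main results}\label{sec:main}

\subsection{The region of guaranteed pairs}

For $r\in[1:n]$ put
\[
v_r=\frac r{n+r},\qquad b_r=\frac n{r(n+r)},
\]
and for $\beta\ge1$ define, with $j$ and $r$ integers,
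\begin{equation}\label{eq:G}
G(\beta)=\max_{0\le j<r\le n}\big\{2j+1-2j\beta v_r-j(j+1)b_r\big\}.
\end{equation}

\begin{theorem}[Region]\label{thm:region}
For $K\ge3$, the pair $(\alpha,\beta)$ is guaranteed if and only if $\beta\ge1$ and $\alpha\ge G(\beta)$.
\end{theorem}

For $K=3$ the region is $\alpha,\beta\ge1$, $\alpha+\beta\ge5/2$. For $K=4$ its vertices are $(2,1)$, $(4/3,4/3)$ and $(1,7/4)$. The next theorem, proved in Section~\ref{sec:points}, describes its shape in general.

\begin{theorem}[Extreme and balanced points]\label{thm:points}
Let $K\ge3$.
\begin{enumerate}
\item $(\alpha,1)$ is guaranteed if and only if $\alpha\ge K/2$.
\item $(1,\beta)$ is guaranteed if and only if $\beta\ge(K+3)/4$.
\item Every pair with $\alpha,\beta>1$ and $(\alpha-1)(\beta-1)\ge4n/27$ is guaranteed. No smaller constant than $4/27$ works for all $K$.
\item The least $\gamma$ for which $(\gamma,\gamma)$ is guaranteed is
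\[
\gamma_K=1+\max_{0\le j<r\le n}\frac{nj(2r-j-1)}{r\,(n+(2j+1)r)}=\sqrt{\frac{4K}{27}}+O(1).
\]
\end{enumerate}
\end{theorem}

\subsection{The extremal systems}

The converse of Theorem~\ref{thm:region} needs no limit.

\begin{proposition}[One strong node]\label{prop:ex}
Fix $r\in[1:n]$ and let $N$ be a multiple of $(n+r)\binom{n-1}{r-1}$. Let $L_1=nN$ and $L_2=\dots=L_K=b_rN$. Then $\Mt=N$ and $\Mw=v_rN$, and every scheme satisfies
\begin{equation}\label{eq:ex}
\Mtn+2j\Mwn\ge\big(2j+1-j(j+1)b_r\big)N,\qquad j=0,1,2,\dots
\end{equation}
\end{proposition}

For $K=3$ and $j=1$, inequality \eqref{eq:ex} is the one behind \cite[Theorem 3]{SLC}. Both directions of our proof use the following bound.

\begin{lemma}[Subset bound]\label{lem:subset}
For every scheme and every proper subset $\Sc$ of $[1:K]$, with $s=|\Sc|\ge0$,
\begin{equation}\label{eq:subset}
\sum_{k\notin\Sc}L_k\ \ge\sum_{\Ac\subseteq\Sc^c}S_\Ac\Big(s-1+\frac{K-s}{|\Ac|}\Big).
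\end{equation}
\end{lemma}

The case $s=0$ is \cite[Lemma 1]{LMYA}. The general case adds one cut-set step to the induction used there. Similar steps appear for three nodes in \cite{KWA,SLC}. Lemma~\ref{lem:subset} and Proposition~\ref{prop:ex} are proved in Section~\ref{sec:conv}.

\section{Examples}\label{sec:ex}

\subsection{Example with $K=4$, $N=18$, $L_:=(54,3,3,3)$}

This is Proposition~\ref{prop:ex} with $r=3$, so $\Mt=18$ and $\Mw=9$. Node 1 can serve any number of files by uncoded transmissions. The three weak nodes can take more files from it only by mapping each of them more often.
\begin{itemize}
\item With one copy per file they can serve 3 files, which gives $(\Mtn,\Mwn)=(18,15)$.
\item With two copies they can serve 6 files. Each weak node sends one XOR to the other two and two uncoded values to Node 1. This gives $(24,12)$.
\item With three copies they can serve 9 files, which gives $(36,9)$.
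\end{itemize}
By \eqref{eq:ex}, $\Mtn+2\Mwn\ge48$ and $\Mtn+4\Mwn\ge72$. So none of the three schemes can be improved, and the last two exhibit the factors $(4/3,4/3)$ and $(2,1)$.

\subsection{Example with $K=4$, $N=10$}

For $L_:=(30,3,3,3)$ the two-copy scheme gives every node load 4. For $L_:=(30,6,3,0)$ the weak nodes can still serve 6 files in this way. However, Node 2 now serves four of them and maps a fifth, so it becomes the most loaded node. This is one obstacle for general budgets. A second is that Node 1 may itself need coding, which places copies of its files at the other nodes.

\section{Achievability: the building blocks}\label{sec:blocks}

Fix a system, put $\ell_k=L_k/N$ and $\ell=\sum_k\ell_k$, and number the nodes so that $\ell_1$ is largest.

\subsection{Mixtures and batches}

Schemes can be run side by side on disjoint sets of files. A \emph{mixture} is a finite combination of schemes, on any numbers of files, with nonnegative real coefficients. Its size, loads and transmitted amounts are the same combination of the numbers of files, the loads $M_k$ and the entropies $\Hen(x_k)$.

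Call $(T,W)$ \emph{feasible} if some mixture of size 1, in which each Node $k$ transmits at most $\ell_k$, has total load at most $T$ and all loads at most $W$. Feasible pairs form a convex set. Such a mixture can be realized in $(\kappa N,\kappa L_:)$: use $\lfloor c\kappa N\rfloor$ copies of each scheme whose coefficient is $c$, and map the $O(1)$ remaining files at all nodes. This respects the budgets and gives
\begin{equation}\label{eq:real}
\Mtn\le T\kappa N+O(1),\qquad \Mwn\le W\kappa N+O(1)\qquad(\kappa\to\infty).
\end{equation}

Our basic scheme is the coding strategy of \cite{SLC}, which is the multicast of \cite{MN} with one node as the server. Let $k\in\Uc\subseteq[1:K]$ and $j\in[1:|\Uc|]$. The \emph{batch} $(k,\Uc,j)$ has one file for each $j$-subset $\Ac\subseteq\Uc$ that contains $k$, mapped by the nodes of $\Ac$. For each $j$-subset $\Tc\subseteq\Uc\setminus\{k\}$, Node $k$ sends the XOR over $i\in\Tc$ of the values that Node $i$ needs from the file $(\Tc\cup\{k\})\setminus\{i\}$. Each $i\in\Tc$ knows all the other terms. Node $k$ serves the nodes outside $\Uc$ without coding, and no other node transmits. We use two choices of $\Uc$, with the following costs per file:
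\begin{equation}\label{eq:batch}
\begin{array}{c|ccc}
\Uc&\text{transmitted by }k&\text{load of }k&\text{load of each other node of }\Uc\\ \hline
{[1:K]}&(K-j)/j&1&(j-1)/n\\
{[2:K]}&n/j&1&(j-1)/(n-1)
\end{array}
\end{equation}

\subsection{A mixture with minimum total load}

Let $\varphi$ be the piecewise linear function on $[1,K]$ with $\varphi(j)=(K-j)/j$ at the integers. It is convex and strictly decreasing. Define $t\in[1,K]$ by $\varphi(t)=\min\{\ell,n\}$, and put $\tau=t-1$. Lemma~\ref{lem:subset} with $\Sc=\emptyset$ and Jensen's inequality give
\begin{equation}\label{eq:t}
\Mt(\kappa N,\kappa L_:)\ge t\kappa N .
\end{equation}

Put $p_k=\ell_k/\ell$, or $p_k=1/K$ if $\ell=0$. Let Node $k$ serve a part of size $p_k$ by batches $(k,[1:K],j)$ with $j\in\{\lfloor t\rfloor,\lceil t\rceil\}$, so that the mean of $j$ over its files is $t$. It transmits $p_k\varphi(t)\le\ell_k$, and its load is $p_k+(1-p_k)\tau/n$. Hence
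\begin{equation}\label{eq:prop}
(t,W^\circ)\text{ is feasible, where }W^\circ=p_1+(1-p_1)\tau/n\le1 .
\end{equation}

\subsection{What an arbitrary scheme implies about the budgets}

Fix any scheme for any system $(\kappa_0N,\kappa_0L_:)$ and normalize it to size 1. We call it the \emph{reference scheme}, and write $\bar S_\Ac$ for its normalized file counts. Let $v\in[1/K,1]$ be its largest load and let $u=1-v$. Then $(Kv,v)$ is feasible.

Note that $v_1=1/K$ and $v_n=1/2$. Define
\[
b=b(v)=\begin{cases}\dfrac{(2r+1)u-nv}{r(r+1)},&v_r\le v\le v_{r+1},\ r\in[1:n-1],\\[2mm] u/n,&1/2\le v\le1.\end{cases}
\]
This function is affine on each of the stated intervals, and $b(v_r)=b_r=(1-v_r)/r$. When $v<1/2$ we also use
\begin{equation}\label{eq:par}
y=\frac vu<1,\qquad R=ny,\qquad r=\lfloor R\rfloor\in[1:n-1],\qquad \varepsilon=\frac{(R-r)(r+1-R)}{r(r+1)} .
\end{equation}
Then $v_r\le v<v_{r+1}$, and direct substitution gives
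\begin{equation}\label{eq:eps}
b\le\frac ur,\qquad 1+\varepsilon=\frac{Rb}u\le\frac Rr,\qquad 0\le\varepsilon\le\frac1{4r(r+1)} .
\end{equation}

The next lemma truncates the budgets, an idea taken from \cite[Lemma 2]{SLC}.

\begin{lemma}\label{lem:cap}
There are numbers $\ell_k'\in[0,\ell_k]$, $k\in[2:K]$, with sum $nb$. If $v<1/2$, they can be chosen so that
\[
\ell_k'\le\pi nb\quad\text{for all }k,\qquad\text{where }\pi\triangleq1-\frac{1-y}{1+\varepsilon}.
\]
\end{lemma}

\begin{proof}
For integers $a\ge1$ and $j\ge0$ we have $(a-j)(a-j-1)\ge0$, that is,
\begin{equation}\label{eq:int}
a+j(j+1)/a\ge2j+1 .
\end{equation}
Lemma~\ref{lem:subset} with $\Sc=\{1\}$ gives $\ell-\ell_1\ge n\sum_{\Ac\not\ni1}\bar S_\Ac/|\Ac|$. Moreover $\sum_{\Ac\not\ni1}\bar S_\Ac\ge u$ and $\sum_{\Ac\not\ni1}\bar S_\Ac|\Ac|\le nv$. Using \eqref{eq:int} with $j=r$ if $v<1/2$, and $|\Ac|\le n$ otherwise, we get $\ell-\ell_1\ge nb$. This proves the first claim.

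Let $v<1/2$, $\Sc=\{1\}\cup\{k:\ell_k>u\}$ and $s=|\Sc|$. Suppose that $sv<1$. The files mapped only outside $\Sc$ have size at least $1-sv$ and cause total load at most $(K-s)v$. By Lemma~\ref{lem:subset} and the Cauchy--Schwarz inequality,
\[
\sum_{k\notin\Sc}\ell_k\ge(s-1)(1-sv)+\frac{(1-sv)^2}{v}=\frac{(1-sv)u}v .
\]
The resulting bound is trivial if $sv\ge1$. In either case
\[
\sum_{k\ge2}\min\{\ell_k,u\}\ge(s-1)u+\frac{(1-sv)u}{v}=\frac{u^2}v=\frac{nb}{1+\varepsilon}.
\]
Start with numbers $\ell'_k\le\min\{\ell_k,u\}$ whose sum is $u^2/v$. Raise them, keeping $\ell'_k\le\ell_k$, until the sum is $nb$. Each is then at most $u+nb-u^2/v=\pi nb$.
\end{proof}

\subsection{A mixture that avoids Node 1}

Let $\psi(\xi)=\max_{j\in[0:n-1]}\{2j\xi-j(j+1)\}$. On $[0,n]$ this is the convex piecewise linear function with $\psi(j)=j(j-1)$ at the integers. Define
\begin{equation}\label{eq:F}
F(v,w)=1+\max_{j\in[0:n-1]}\big\{2j(1-w)-j(j+1)b(v)\big\}\ \ge1 .
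\end{equation}

Let $v\le w<1$ and $\xi=(1-w)/b$. Then $\xi\le u/b\le n$ and $F(v,w)=1+b\psi(\xi)$. Suppose that every Node $k\ge2$ spends $\ell'_k$ on batches $(k,[2:K],j)$. By \eqref{eq:batch} the result has size $jb$ and total load $j^2b$. For $j=0$ we take the empty mixture. Interpolating between $j=\lfloor\xi\rfloor$ and $j=\lceil\xi\rceil$ gives the \emph{side mixture}. It has size $1-w$ and total load $F(v,w)-w$, and Node 1 neither maps nor transmits in it. With $\pi_k=\ell'_k/(nb)$, the load of Node $k\ge2$ is
\begin{equation}\label{eq:load}
\pi_k\,b\xi+(1-\pi_k)\frac{b\psi(\xi)}{n-1}.
\end{equation}
This expression is nondecreasing in $\pi_k$, because $\psi(\xi)\le(n-1)\xi$. Let $E\le1-w$ be the largest of these loads.

\section{Achievability: proof of Theorem~\ref{thm:region}}\label{sec:ach}

We show that
\begin{equation}\label{eq:goal}
\big(tG(\beta),\ \beta v\big)\text{ is feasible for every reference scheme and every }\beta\ge1 .
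\end{equation}
This suffices. Indeed, let $v^*=\inf_\kappa\Mw(\kappa N,\kappa L_:)/(\kappa N)\ge1/K$ and choose a reference scheme with $\beta v<(\beta+\delta)v^*$. Then \eqref{eq:real}, \eqref{eq:t} and \eqref{eq:goal} give both inequalities of Definition~\ref{def:g}, with $\alpha=G(\beta)$, for all large $\kappa$.

For $\rho\in[1:n]$ and $z\ge0$ put $H_\rho(z)=F(v_\rho,(1+z)v_\rho)$. In this case $1-w\le\rho b_\rho$, so the maximum in \eqref{eq:F} is attained at some $j<\rho$. Therefore
\begin{equation}\label{eq:GH}
G(1+z)=\max_{\rho\in[1:n]}H_\rho(z),\qquad H_\rho(0)=1+b_\rho\rho(\rho-1)=Kv_\rho .
\end{equation}

\subsection{Combining the mixtures}

We aim at the pair $(tF(v,w),w)$. It is feasible for $w\ge1$ by \eqref{eq:prop}. For smaller $w$ we use the following lemma.

\begin{lemma}\label{lem:mix}
Let $v\le w<1$ and $F=F(v,w)$. The pair $(tF,w)$ is feasible if
\begin{equation}\label{eq:cond}
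E\le w\qquad\text{and}\qquad \frac{Kv-F}{n}\le F(w-E)+(F-1)(w-v).
\end{equation}
\end{lemma}

\begin{proof}
If $tF\ge Kv$, use the reference scheme. If $w\ge W^\circ$, use \eqref{eq:prop}. So assume $\tau F<Kv-F$ and $w<W^\circ$.

Within its budget, Node 1 alone can serve a part of size $w$ while placing load at most $\tau/n$ on each other node. If $w\le p_1$, scale down its part of the mixture in \eqref{eq:prop}. If $w>p_1$, add to that part files of size $w-p_1$ mapped at all nodes. Each other node then has load $p_1\tau/n+w-p_1$, which is less than $\tau/n$ because $w<W^\circ$.

Adding the side mixture gives a mixture of size 1 within the budgets. Its total load is at most $F+\tau$, Node 1 has load $w$, and the other loads are at most $E+\tau/n$. Give it weight $1-\mu$, and give the reference scheme weight
\[
\mu=\frac{\tau(F-1)}{Kv-F}\in[0,1).
\]
The total load is now at most $F+\tau+\mu(Kv-F)=tF$, and Node 1 has load at most $w$. Any other load exceeds $w$ by at most
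\[
(1-\mu)\big(\tau/n-(w-E)\big)-\mu(w-v).
\]
This is nonpositive if $\tau/n\le w-E$. Otherwise we drop the factor $1-\mu$ and use \eqref{eq:cond} to bound it by
\[
\frac{\tau}{Kv-F}\Big(\frac{Kv-F}n-(F-1)(w-v)\Big)-(w-E)\le\Big(\frac{\tau F}{Kv-F}-1\Big)(w-E)\le0 .\qedhere
\]
\end{proof}

\subsection{The case $v\ge1/2$}

Let $v\le w<1$. Then $w-E\ge2w-1\ge0$. The term $j=n-1$ in \eqref{eq:F} gives $F(v,w)\ge v+nu-2(n-1)(w-v)$, so
\[
Kv-F(v,w)\le n(v-u)+2n(w-v)=n(2w-1)\le n(w-E).
\]
Thus \eqref{eq:cond} holds, and $(tF(v,w),w)$ is feasible for all $w\ge v$. Each term $2j(1-\beta v)-j(j+1)(1-v)/n$ with $j<n$ is nonincreasing in $v$. Hence $F(v,\beta v)\le H_n(\beta-1)\le G(\beta)$, which proves \eqref{eq:goal}.

\subsection{The case $v<1/2$}

Here the side mixture can overload a node when $w$ is close to $v$. With $r$ as in \eqref{eq:par}, define a threshold $z_0$ by
\begin{equation}\label{eq:z0}
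C=4+\frac{5r}{2K},\qquad d_0=\min\Big\{n-r,\ \max\Big\{1,\frac{r+1}C\Big\}\Big\},\qquad z_0=\frac{nd_0}{(r+1)^2}.
\end{equation}
The next two lemmas are proved in Section~\ref{sec:lemmas}. The first shows that Lemma~\ref{lem:mix} applies above the threshold. The second shows that interpolation below the threshold stays under $G$.

\begin{lemma}\label{lem:above}
If $(1+z_0)v\le w<1$, then \eqref{eq:cond} holds.
\end{lemma}

\begin{lemma}\label{lem:below}
For $\rho\in\{r,r+1\}$ and $0\le z\le z_0$,
\[
\Big(1-\frac z{z_0}\Big)H_\rho(0)+\frac z{z_0}H_\rho(z_0)\le G(1+z).
\]
\end{lemma}

Write $\beta=1+z$ and $v=(1-\nu)v_r+\nu v_{r+1}$. On $[v_r,v_{r+1}]$ the function $v\mapsto F(v,(1+z)v)$ is a maximum of affine functions, so
\begin{equation}\label{eq:cvx}
F(v,(1+z)v)\le(1-\nu)H_r(z)+\nu H_{r+1}(z)\le G(1+z).
\end{equation}
For $z\ge z_0$, the pair $(tF(v,\beta v),\beta v)$ is feasible by Lemmas~\ref{lem:mix} and~\ref{lem:above}, or by \eqref{eq:prop} if $\beta v\ge1$. So \eqref{eq:goal} holds.

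For $z<z_0$, give weight $z/z_0$ to the pair just obtained for $z_0$, and weight $1-z/z_0$ to the feasible pair $(tKv,v)$. All loads are at most $\beta v$. By \eqref{eq:GH} and \eqref{eq:cvx}, the total load is at most $t$ times a convex combination of the two left-hand sides in Lemma~\ref{lem:below}. It is therefore at most $tG(\beta)$. This proves \eqref{eq:goal}.

\section{Proofs of Lemmas~\ref{lem:above} and~\ref{lem:below}}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:above}}

Write $F=F(v,w)$ and $\lambda=(w-v)/u<1$, so that $1-w=(1-\lambda)u$. The hypothesis says that
\begin{equation}\label{eq:lam}
\lambda\ge yz_0=\frac{Rd_0}{(r+1)^2}.
\end{equation}

\emph{Step 1: Reduction of \eqref{eq:cond}.} Let $\xi^*=u/b\le R$, so that $\xi=(1-\lambda)\xi^*$. Since $\xi^*\in[r,r+1]$,
\[
b\psi(\xi^*)=2ru-r(r+1)b=u(R-1)=Kv-1 .
\]
Convexity gives $\psi(\xi)\le(1-\lambda)\psi(\xi^*)$. By \eqref{eq:load} and Lemma~\ref{lem:cap},
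\[
E\le(1-\lambda)u\Big(\pi+(1-\pi)\frac{R-1}{n-1}\Big)=(1-\lambda)(v+u\Omega),
\]
where
\begin{equation}\label{eq:Om}
\Omega=(1-y)-\frac{n(1-y)^2}{(n-1)(1+\varepsilon)} .
\end{equation}
With $\Gamma=\Omega(1-\lambda)/\lambda$, this gives $w-E\ge\lambda(1-u\Gamma)$.

The slope of $\psi$ at any point $\eta\ge0$ is at most $2\eta$. Hence
\[
Kv-F=b\big(\psi(\xi^*)-\psi(\xi)\big)\le b\big((\xi^*)^2-\xi^2\big)\le u\lambda(R+\xi).
\]
Also $Rb\ge u>1/2$ and $\psi(\xi)\ge\max\{0,2\xi-2\}$, so $RF=R+Rb\psi(\xi)\ge R+\xi-1$. Therefore $(Kv-F)/n\le\lambda(vF+u/n)$. After substituting these bounds and $w-v=\lambda u$, we see that \eqref{eq:cond} follows from
\begin{equation}\label{eq:ab}
\text{(a)}\ \ u\Gamma\le1,\qquad\qquad\text{(b)}\ \ \Gamma+\frac{1+1/n}{F}\le2 .
\end{equation}

\emph{Step 2: A bound on $\Gamma$.} Maximizing \eqref{eq:Om} over $1-y$ gives $\Omega\le(1-1/n)(1+\varepsilon)/4$. With \eqref{eq:eps} and \eqref{eq:lam},
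\begin{equation}\label{eq:Z}
\Gamma\le\Big(1-\frac1n\Big)Z,\qquad\text{where}\quad Z\triangleq\frac{(1+\varepsilon)(1-\lambda)}{4\lambda}\le\frac{(r+1)^2/d_0-r}{4r}.
\end{equation}
If $Z\le1$, then (a) and (b) hold because $F\ge1$. Since $d_0\ge1$, this covers $r\le2$.

Assume from now on that $Z>1$. Then $r\ge3$, $n\ge4$ and $\varepsilon\le1/48$, and $1-\lambda>4/(5+\varepsilon)>0.79$. Use the terms $j=2$ and $j=3$ in \eqref{eq:F}, with $b\le u/r$ and $u>1/2$:
\[
F\ge1+u(3.16-6/r)>1.5,\qquad\text{and if }r\ge4,\quad F\ge1+u(4.74-12/r)>1.87 .
\]
Since $Z>1/F$, the left side of (b) is at most $Z+1/F$. Three cases remain.

\emph{Case 1: $r=3$.} Here $Z\le13/12$, so $Z+1/F<2$. Condition (a) is clear if $u\le12/13$. Otherwise $y<1/12$, and \eqref{eq:Om} gives $\Omega\le(1-y)(y+\varepsilon)/(1+\varepsilon)<1/8$. Since $\lambda\ge3/16$, we get $\Gamma<1$.

\emph{Case 2: $r\ge4$ and $d_0=n-r$.} As $(1+1/n)/F<1$, it suffices to show $\Gamma\le1$. If $n\ge r+2$, use $\Omega\le1-y\le(n-r)/n$ and \eqref{eq:lam}:
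\[
\Gamma\le\frac{(r+1)^2/r-(n-r)}{n}=\frac{2r+2+1/r-n}n\le1 .
\]
If $n=r+1$, put $g=n-R\in(0,1]$. Then $(n-1)(1+\varepsilon)\le R$ by \eqref{eq:eps}, so $\Omega\le(g/n)(1-g/R)$. Since $\lambda\ge R/n^2$ and $n=R+g$, we get $\Gamma\le g(R^2-g^2)/R^2\le1$.

\emph{Case 3: $r\ge4$ and $d_0<n-r$.} Then $K\ge r+3$ and $d_0\ge(r+1)/C$. By \eqref{eq:Z},
\[
Z\le\frac34+\frac1r+\frac58\cdot\frac{r+1}K .
\]
From $(r+1)/K\le5y/4$ we get $Z\le1+y=1/u$, which gives (a). From $K\ge r+3$ we get
\[
Z\le\frac{11}8+\frac{12-r}{4r(r+3)}\le\frac{11}8+\frac1{14}<1.45 .
\]
So $Z+1/F<1.45+0.54<2$, which gives (b). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:below}}

We have $H_\rho(z)=1+b_\rho\psi(\rho-\rho^2z/n)$. Put $d=\rho^2z_0/n\le d_0$. If $d\le1$, then $H_\rho$ is affine on $[0,z_0]$ and the claim follows from \eqref{eq:GH}.

Suppose that $d>1$. Then $d_0>1$, so \eqref{eq:z0} gives $d\le n-r$ and $c\triangleq\rho/d\ge C>4$. Let
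\[
m=\lceil d\rceil-1,\qquad \chi=m/d\in[1/2,1),\qquad \rho'=\rho+m\le n .
\]
We show that the chord in the lemma lies below $H_{\rho'}$ on $[0,z_0]$.

\emph{Step 1: The chord.} At $\rho-d$, the function $\psi$ is given by its term $j=\rho-m-1$. Hence
\[
H_\rho(z_0)=Kv_\rho-b_\rho\big(m(m+1)+2(\rho-m-1)d\big).
\]
Since $b_\rho d=v_\rho z_0$, the chord is $Kv_\rho-2Jv_\rho z$, where
\[
J=\rho-\Delta-\tfrac12,\qquad \Delta=m\Big(1-\frac\chi2\Big)+\frac{1-\chi}2\le m\Big(\frac32-\chi\Big).
\]
On $[0,1]$ we have $\chi(3/2-\chi)\le9/16$ and $\chi(5/2-\chi)^2\le125/54$. Thus
\begin{equation}\label{eq:Delta}
0<\Delta\le\frac{9d}{16},\qquad \frac{(m+\Delta)^2}m\le\frac{125d}{54},
\end{equation}
and in particular $J>0$.

\emph{Step 2: A parallel line below $H_{\rho'}$.} Put $J'=Jv_\rho/v_{\rho'}\le J$. For $z\le z_0$ the point $\eta=\rho'-\rho'^2z/n$ lies in $[0,n]$, because $\rho'z/n\le\rho'd/\rho^2\le5/16$. There $\psi(\eta)\ge\eta(\eta-1)\ge2J'\eta-(J'+\frac12)^2$, which gives
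\[
H_{\rho'}(z)\ge Kv_{\rho'}-b_{\rho'}\big(\rho'-J'-\tfrac12\big)^2-2Jv_\rho z .
\]
Put $\sigma=Km/(\rho'(n+\rho))\in(0,1)$. Then $K(v_{\rho'}-v_\rho)=b_{\rho'}\sigma\rho'^2$. Since $\rho'-J'-\frac12>0$, it remains to prove
\begin{equation}\label{eq:need}
\rho'-J'-\tfrac12\le\rho'\sqrt\sigma .
\end{equation}

\emph{Step 3: Proof of \eqref{eq:need}.} We have $v_\rho/v_{\rho'}=1-n\sigma/K\ge1-\sigma$, so $J'+\frac12\ge(\rho-\Delta)(1-\sigma)$. Hence \eqref{eq:need} follows from $\rho'\le(\rho-\Delta)(1+\sqrt\sigma)$, which is equivalent to
\begin{equation}\label{eq:last}
\frac{(m+\Delta)^2}{m}\,\rho'\le\frac K{n+\rho}(\rho-\Delta)^2 .
\end{equation}
By \eqref{eq:Delta}, the left side is at most $\frac{125}{54}(c+1)d^2$. Since
\[
\frac K{n+\rho}\ge\frac K{K+r}=\frac5{2C-3}\ge\frac5{2c-3},
\]
the right side is at least $5(c-\frac9{16})^2d^2/(2c-3)$. Finally,
\[
54\big(c-\tfrac9{16}\big)^2-25(c+1)(2c-3)\ge4c^2-36c+92=(2c-9)^2+11>0 .
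\]
This proves \eqref{eq:last} and the lemma. \hfill$\square$

\section{Converse}\label{sec:conv}

\subsection{Proof of Lemma~\ref{lem:subset}}

For a set $\Tc$ of nodes, let $Y_\Tc$ consist of $a_{\Wc_k,:}$ and $a_{:,\Mc_k}$ for all $k\in\Tc$. For nonempty $\Uc$ put
\[
h(\Uc)=\Hen(x_\Uc\mid Y_{\Uc^c}),\qquad N(\Uc)=\sum_{\Ac\subseteq\Uc}S_\Ac .
\]
For completeness we repeat the induction of \cite{LMYA}, which shows that
\begin{equation}\label{eq:h}
h(\Uc)\ge\sum_{\Ac\subseteq\Uc}S_\Ac\frac{|\Uc|-|\Ac|}{|\Ac|}.
\end{equation}
This is trivial for $|\Uc|=1$. Let $|\Uc|\ge2$ and $k\in\Uc$. The variable $Y_{\Uc^c}$ determines $x_{\Uc^c}$, and $a_{:,\Mc_k}$ determines $x_k$. Since Node $k$ decodes,
\begin{align*}
\Hen(x_\Uc\mid x_k,Y_{\Uc^c})&\ge\Hen(x_\Uc\mid a_{:,\Mc_k},Y_{\Uc^c})\\
&=\Hen(a_{\Wc_k,:}\mid a_{:,\Mc_k},Y_{\Uc^c})+\Hen(x_\Uc\mid Y_{\Uc^c\cup\{k\}})\\
&=N(\Uc\setminus\{k\})+h(\Uc\setminus\{k\}).
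\end{align*}
Summed over $k\in\Uc$, the left side equals $|\Uc|h(\Uc)-\sum_k\Hen(x_k\mid Y_{\Uc^c})$, which is at most $(|\Uc|-1)h(\Uc)$. By induction, the right side sums to at least $\sum_{\Ac\subseteq\Uc}S_\Ac(|\Uc|-|\Ac|)(|\Uc|-1)/|\Ac|$. This proves \eqref{eq:h}.

Now take $\Uc=\Sc^c$, and let $D$ consist of the values mapped by the nodes in $\Sc$. All nodes in $\Sc$ can decode from $D$ and $x_\Uc$, and the values they need have entropy $sN(\Uc)$ given $D$. Therefore
\[
\sum_{k\in\Uc}L_k\ge\Hen(x_\Uc\mid D)=sN(\Uc)+h(\Uc),
\]
and \eqref{eq:subset} follows from \eqref{eq:h}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ex}}

Lemma~\ref{lem:subset} with $\Sc=\{1\}$ gives $\sum_{\Ac\not\ni1}S_\Ac/|\Ac|\le b_rN$. By \eqref{eq:int},
\[
\Mtn\ge M_1+\sum_{\Ac\not\ni1}S_\Ac|\Ac|\ge M_1+(2j+1)(N-M_1)-j(j+1)b_rN .
\]
Since $M_1\le\Mwn$, this proves \eqref{eq:ex}. For $j=r-1$ it reads $\Mtn+2j\Mwn\ge(K+2j)v_rN$. As $\Mtn\le K\Mwn$, we obtain $\Mw\ge v_rN$.

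To attain this value, let each Node $k\ge2$ serve $N/(n+r)$ files by batches $(k,[2:K],r)$. This is a whole number of batches. By \eqref{eq:batch}, each such node transmits at most $b_rN$ and has load $v_rN$. Node 1 maps the remaining $v_rN$ files and serves them without coding. Finally, Node 1 can serve all files without coding, so $\Mt=N$. \hfill$\square$

\subsection{Converse proof of Theorem~\ref{thm:region}}

Let $(\alpha,\beta)$ be guaranteed. Clearly $\beta\ge1$. For each $r$, the family of systems in Proposition~\ref{prop:ex} is closed under scaling by $\kappa$. So Definition~\ref{def:g} and \eqref{eq:ex} give
\[
\alpha+\delta+2j(\beta+\delta)v_r\ge2j+1-j(j+1)b_r
\]
for all $0\le j<r\le n$ and all $\delta>0$. Hence $\alpha\ge G(\beta)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:points}}\label{sec:points}

By \eqref{eq:GH}, $G(1)=\max_rKv_r=K/2$. This is the first claim.

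By \eqref{eq:F}, $H_r(\beta-1)=1$ exactly when $1-\beta v_r\le b_r$, that is, when $\beta\ge1+n(r-1)/r^2$. The right side is largest at $r=2$, where it equals $(K+3)/4$. This is the second claim.

Let $\beta>1$ and $\theta=1-(\beta-1)r/n$, so that $1-\beta v_r=\theta rb_r$. If $\theta\le0$, then $H_r(\beta-1)=1$. Otherwise, completing the square in \eqref{eq:F} gives $H_r(\beta-1)-1\le(\theta r)^2b_r\le\theta^2r$. Hence
\[
(G(\beta)-1)(\beta-1)\le n\max_{0\le\theta\le1}\theta^2(1-\theta)=\frac{4n}{27}.
\]
This proves the guarantee in the third claim, and shows that $\gamma_K\le1+\sqrt{4n/27}$.

Solving $\gamma\ge2j+1-2j\gamma v_r-j(j+1)b_r$ for $\gamma$ gives the formula for $\gamma_K$. For large $n$, take $j=2i$ and $r=3i$ with $i=\lceil\sqrt{n/12}\,\rceil$. Then
\[
\gamma_K-1\ge\frac{2n(4i-1)}{3(n+12i^2+3i)}=\sqrt{\frac{4n}{27}}+O(1).
\]
This proves the fourth claim, and shows that the constant $4/27$ cannot be lowered. \hfill$\square$

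\section{Conclusion}\label{sec:concl}

For every $K\ge3$ we determined, in the many-file limit, which approximation factors for the total and the worst-case computation loads can be guaranteed together under arbitrary per-node budgets. Systems with one strong node and $K-1$ equal weak nodes are extremal along the whole boundary, and the best common factor grows as $\sqrt{4K/27}$. Two questions are not settled here. We make no achievability claim for a fixed number of files, where rounding may increase the loss. Our proof also uses a scheme with nearly minimum worst-case load as a component, so it does not give an explicit scheme for every system.

\end{document}
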